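# A Short Convergence Proof for Nonmonotone Enhanced Proximal DC Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a difference-of-convex (DC) function that is bounded below. Its first component is the sum of a proper closed convex function and a convex function with Lipschitz gradient. Its second component is the maximum of finitely many continuously differentiable convex functions. Lu and Zhou proposed two deterministic and two randomized algorithms for this problem and proved that all accumulation points of the iterates are D-stationary, almost surely in the randomized case. We give one short, elementary proof that covers all four algorithms and all assertions of their convergence theorems. The proof also shows that their additional continuity hypotheses are not needed for D-stationarity. Uniform continuity is used only to extend one auxiliary statement about the randomized line-search method from almost every realization to every realization.

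**Key words.** nonsmooth DC programming, D-stationary point, proximal DCA, nonmonotone line search, extrapolation

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction

Many models in sparse estimation lead to a difference-of-convex (DC) program

$$\min_{x\in\Re^n}\{F(x):=f(x)-g(x)\},\qquad f=f_s+f_n,\qquad g=\max_{1\le i\le I}\psi_i. \tag{1.1}$$

The following assumption, taken from [7], is in force throughout.

**Assumption 1.**

(a) $f_n$ is proper, closed, and convex.

(b) $f_s$ is convex and differentiable on $\Re^n$, and $\nabla f_s$ is Lipschitz continuous with constant $L>0$.

(c) Each $\psi_i$ is convex and continuously differentiable on $\Re^n$.

(d) $F^*:=\inf F$ is finite.

The classical DC algorithm (DCA) and its proximal variants, such as [11], generally guarantee only that accumulation points are critical. Pang, Razaviyayn, and Alvarado [10] obtained the stronger property of directional stationarity (D-stationarity) by linearizing every nearly active $\psi_i$, or one such function chosen at random. Lu, Zhou, and Sun [8] combined this idea with proximal gradient steps. Other methods for computing D-stationary points appear in [1, 5, 9].

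Lu and Zhou [7] proposed four nonmonotone algorithms of this kind. Two use the line search of Grippo, Lampariello, and Lucidi [2], and two use extrapolation. Their main result [7, Theorems 2–5] is that all accumulation points are D-stationary, almost surely for the randomized methods. They analyze each algorithm separately, and three of the four theorems assume continuity or uniform continuity of $F$ on a level set. The proofs use a backward induction from [12], a version of it in expectation from [6], continuity of the proximal point in its parameters, and two convergence theorems for conditional expectations. Each randomized method also needs two nested arguments by contradiction.

In this paper we replace these arguments by a single one. Each algorithm has a nonincreasing reference value $R_k$, and we follow the slack $R_k-F(x^{k+1})$. There are two main points.

- The squared length of a trial step is bounded by a multiple of the slack plus the inactivity of its index, *whether the step is accepted or rejected*. Rejected steps therefore need no separate limiting argument.
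- The slacks are summable, in expectation for the randomized methods. For the line search, a step that considers an active index can shrink the gap below the reference value by at most a fixed factor. Such steps fill a whole memory window with probability bounded away from zero.

D-stationarity then follows by taking limits in one subgradient inequality.

Several ingredients have earlier sources. Proposition 1 below is the usual proximal descent estimate and occurs within the proofs in [7]. The potential for extrapolation comes from [7, 11], and the comparison of a random step with all its alternatives comes from [7, 10]. Extracting information from a failed test is customary in backtracking analysis, and it is done for random candidates in [1, 7].

Proposition 2 is a quantitative form of the induction in [2], which is usually carried out under uniform continuity [4, 12]. The closest work here is that of Jia and Wang [3], who removed continuity assumptions for the nonmonotone proximal gradient method. The linear case of Proposition 2 is essentially the computation in their Proposition 5.1, which they use for a Kurdyka–Łojasiewicz analysis after proving subsequential convergence by induction. Their result does not cover the algorithms of [7], whose steps may come from inactive or random indices. Lemmas 1 and 2 handle these steps.

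Section 2 contains two elementary inequalities. Section 3 recalls the algorithms, section 4 states and proves the convergence theorem, and section 5 concludes.

### 1.1. Notation

Let $\mathcal L(x)=\{u:F(u)\le F(x)\}$ and $[t]_+=\max\{t,0\}$. The continuous function $e_i=g-\psi_i\ge0$ measures the inactivity of the index $i$. We write

$$\mathcal A(x)=\{i:e_i(x)=0\},\qquad \mathcal A_\eta(x)=\{i:e_i(x)\le\eta\}.$$

A point $x\in\operatorname{dom}(F)$ is *D-stationary* if the directional derivative $F'(x;d)$ is nonnegative for all $d$. Since $g'(x;d)=\max_{i\in\mathcal A(x)}\langle\nabla\psi_i(x),d\rangle$, this holds whenever

$$\nabla\psi_i(x)-\nabla f_s(x)\in\partial f_n(x)\qquad\forall i\in\mathcal A(x). \tag{1.2}$$

For $\alpha>0$, define the trial point

$$T_i(\alpha;z,x)=\operatorname*{argmin}_{u\in\Re^n}\Big\{f_n(u)+\langle\nabla f_s(z)-\nabla\psi_i(x),u\rangle+\frac\alpha2\|u-z\|^2\Big\}.$$

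The optimality condition for $y=T_i(\alpha;z,x)$ is

$$v:=\nabla\psi_i(x)-\nabla f_s(z)+\alpha(z-y)\in\partial f_n(y). \tag{1.3}$$

## 2. Technical preliminaries

**Proposition 1.** *Let $x\in\operatorname{dom}(F)$ and $y=T_i(\alpha;z,x)$. If $z=x$ or $\alpha=L$, then*

$$F(y)+\Big(\alpha-\frac L2\Big)\|y-x\|^2\le F(x)+\frac L2\|z-x\|^2+e_i(x).$$

*Proof.* By (1.3), convexity, and the Lipschitz continuity of $\nabla f_s$,

$$\begin{aligned}
f_n(y)&\le f_n(x)+\langle v,y-x\rangle,\\
f_s(y)&\le f_s(x)+\langle\nabla f_s(z),y-x\rangle+\tfrac L2\|y-z\|^2,\\
-g(y)&\le-\psi_i(y)\le-g(x)+e_i(x)-\langle\nabla\psi_i(x),y-x\rangle.
\end{aligned}$$

Adding these gives

$$F(y)\le F(x)+e_i(x)+\alpha\langle z-y,y-x\rangle+\tfrac L2\|y-z\|^2.$$

The last two terms sum to $(\frac L2-\alpha)\|y-x\|^2$ if $z=x$, and to $\frac L2\|z-x\|^2-\frac L2\|y-x\|^2$ if $\alpha=L$. ∎

**Proposition 2.** *Let $N\ge0$ be an integer, and let $\{a_j\}$ be a real sequence for which $r_j=\max_{[j-N]_+\le l\le j}a_l$ is nonincreasing. Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing, and put $\phi(t)=t+h(t)$. If, for some $k\ge0$,*

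$$a_{j+1}-a_j\le h(r_j-a_{j+1})\qquad(j=k+1,\dots,k+N),$$

*then $r_k-a_{k+1}\le\phi^N(r_k-r_{k+N+1})$, where $\phi^N$ is the $N$-fold composition.*

*Proof.* Put $t_j=r_k-a_j\ge0$ for $k+1\le j\le k+N+1$. For $k+1\le j\le k+N$ we have $0\le r_j-a_{j+1}\le t_{j+1}$, so

$$t_j=t_{j+1}+a_{j+1}-a_j\le\phi(t_{j+1}).$$

One of the $t_j$ equals $r_k-r_{k+N+1}$, and we reach $t_{k+1}$ from it in at most $N$ such steps. The claim follows because $\phi$ is nondecreasing and $\phi(t)\ge t$. ∎

## 3. Nonmonotone enhanced proximal DC algorithms

In this section we restate Algorithms 1–4 of [7] in a common notation. Each takes as input $x^0\in\operatorname{dom}(F)$, $\eta>0$, and a constant $c$, and compares points by means of

$$\Phi_k(u)=F(u)+\frac c2\|u-x^k\|^2.$$

### 3.1. Algorithms with line search

Fix $\rho>1$, $0<\underline\alpha\le\overline\alpha$, and an integer $N\ge0$. Set

$$z^k=x^k,\qquad R_k=\max_{[k-N]_+\le j\le k}F(x^j).$$

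**Algorithm 1** (deterministic, $0<c<L/2$). At iteration $k$, choose $\alpha_{k,0}\in[\underline\alpha,\overline\alpha]$. For $\alpha=\alpha_{k,0},\rho\alpha_{k,0},\rho^2\alpha_{k,0},\dots$:

1. Compute $y^i=T_i(\alpha;x^k,x^k)$ for all $i\in\mathcal A_\eta(x^k)$, and let $y$ minimize $\Phi_k$ among these points.
2. Set $x^{k+1}=y$ and end the iteration if

$$\Phi_k(y)+\frac c2\|y^i-x^k\|^2\le\max\{F(x^k)+e_i(x^k),\,R_k\}\qquad\forall i\in\mathcal A_\eta(x^k). \tag{3.1}$$

**Algorithm 2** (randomized, $0<c<L$). At iteration $k$, draw $i_k$ uniformly from $\mathcal A_\eta(x^k)$ and choose $\alpha_{k,0}\in[\underline\alpha,\overline\alpha]$. For $\alpha=\alpha_{k,0},\rho\alpha_{k,0},\rho^2\alpha_{k,0},\dots$:

1. Compute $y=T_{i_k}(\alpha;x^k,x^k)$.
2. If $\Phi_k(y)\le R_k$, set $x^{k+1}=y$ and end the iteration.
3. Otherwise, if $\alpha\ge L$, set $x^{k+1}=x^k$ and end the iteration.

Step 3 is equivalent to the exit rule in step (2a) of [7, Algorithm 2], which is triggered exactly after a failed trial with $\alpha\ge L$.

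### 3.2. Algorithms with extrapolation

Fix $\beta\in[0,\sqrt{c/L})\cup\{0\}$ and let $x^{-1}=x^0$. At iteration $k$, choose $\beta_k\in[0,\beta]$ and set

$$z^k=x^k+\beta_k(x^k-x^{k-1}),\qquad R_k=F(x^k)+\frac L2\|z^k-x^k\|^2.$$

**Algorithm 3** (deterministic, $0\le c<L$). Let $x^{k+1}$ minimize $\Phi_k$ among the points $T_i(L;z^k,x^k)$, $i\in\mathcal A_\eta(x^k)$.

**Algorithm 4** (randomized, $0<c<L$). Draw $i_k$ uniformly from $\mathcal A_\eta(x^k)$ and compute $y=T_{i_k}(L;z^k,x^k)$. Set $x^{k+1}=y$ if $\Phi_k(y)\le R_k$, and $x^{k+1}=x^k$ otherwise.

## 4. Convergence analysis

As in [7], the outcome of a randomized method is a function of the draws $\xi_k=(i_0,\dots,i_k)$, and each parameter is chosen on the basis of the draws that precede it. We regard a deterministic method as having a single realization.

For $i\in\mathcal A_\eta(x^k)$, let $x^{k,i}=T_i(\alpha_k^i;z^k,x^k)$ be the last trial point computed for the index $i$ at iteration $k$, and let $\hat x^{k+1,i}$ be the next iterate. In Algorithms 2 and 4, these symbols refer to the iteration that would be performed if $i_k=i$. In Algorithms 1 and 3, $\hat x^{k+1,i}=x^{k+1}$ for every $i$. Let $d^k=x^{k+1}-x^k$, and let $\hat d^k$ be a longest vector among the $\hat x^{k+1,i}-x^k$.

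**Theorem 1.** *Suppose that Assumption 1 holds, and let $\{x^k\}$ be generated by any of Algorithms 1–4.*

(i) *For every realization, $\{x^k\}\subseteq\mathcal L(x^0)$ and $R_k$ is nonincreasing with a finite limit $\zeta$. Each line search in Algorithms 1 and 2 tries at most $\lfloor\log_\rho(\tilde\alpha/\underline\alpha)\rfloor+1$ values of $\alpha$, none exceeding $\tilde\alpha=\max\{\overline\alpha,\rho L\}$.*

(ii) *$F(x^k)\to\zeta$, and $\|d^k\|\to0$ if $c>0$. This holds for every realization of Algorithms 1, 3, and 4, and almost surely for Algorithm 2. If $F$ is uniformly continuous on $\mathcal L(x^0)$, it holds for every realization of Algorithm 2 as well.*

(iii) *For Algorithms 2 and 4, $\mathbf E\|d^k\|^2\to0$ and $\lim\mathbf E[F(x^k)]=\lim\mathbf E[R_k]=\mathbf E[\zeta]$.*

(iv) *For Algorithms 2 and 4, $\|\hat d^k\|\to0$ almost surely.*

(v) *Every accumulation point $x^\infty$ of $\{x^k\}$ is a D-stationary point of (1.1) and satisfies $F(x^\infty)=\zeta$. For Algorithms 2 and 4, this holds with probability one.*

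*Remark 1.* Theorem 1 contains Theorems 1–5 of [7]. There, $F$ is assumed uniformly continuous on $\mathcal L(x^0)$ for Algorithm 1. On the larger set $\{u:F(u)\le F(x^0)+\eta\}$, it is assumed uniformly continuous for Algorithm 2 and continuous for Algorithm 4. Here a continuity hypothesis appears only in the last sentence of (ii).

### 4.1. Estimates for one iteration

Put $\kappa=\min\{c,L-c\}/2$ for Algorithms 1 and 2, and $\kappa=(L-c)/2$ for Algorithms 3 and 4. In every case $\kappa>0$ and

$$F(x^k)+\frac L2\|z^k-x^k\|^2\le R_k. \tag{4.1}$$

**Lemma 1.** *The line searches terminate as stated in Theorem 1(i). In all four algorithms, every $i\in\mathcal A_\eta(x^k)$ satisfies*

$$\Phi_k(\hat x^{k+1,i})\le\min\{R_k,\,\Phi_k(x^{k,i})\}, \tag{4.2}$$

$$\kappa\|x^{k,i}-x^k\|^2\le R_k-F(\hat x^{k+1,i})+e_i(x^k). \tag{4.3}$$

*Proof.* By Proposition 1 and (4.1), a trial point $y^i$ computed for the index $i$ with $\alpha\ge L$ satisfies

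$$\Phi_k(y^i)+\frac{L-c}2\|y^i-x^k\|^2\le F(x^k)+\frac L2\|z^k-x^k\|^2+e_i(x^k)\le R_k+e_i(x^k). \tag{4.4}$$

In Algorithm 1 we have $L-c>c$, $z^k=x^k$, and $\Phi_k(y)\le\Phi_k(y^i)$. The first inequality in (4.4) thus gives (3.1) as soon as $\alpha\ge L$. Algorithm 2 stops by then by construction. Hence every value $\alpha_{k,0}\rho^m$ that is tried is at most $\tilde\alpha$, and $m\le\log_\rho(\tilde\alpha/\underline\alpha)$.

We next prove (4.2). In Algorithms 1 and 3, the selection rule gives $\Phi_k(x^{k+1})\le\Phi_k(x^{k,i})$. Taking an active index in (3.1) or (4.4), respectively, gives $\Phi_k(x^{k+1})\le R_k$. In Algorithms 2 and 4, either $x^{k,i}$ is accepted, and (4.2) is immediate, or it is rejected, and

$$\Phi_k(\hat x^{k+1,i})=F(x^k)\le R_k<\Phi_k(x^{k,i}).$$

Finally, if $\alpha_k^i\ge L$, then (4.3) follows from (4.4), because $F(\hat x^{k+1,i})\le\Phi_k(x^{k,i})$ by (4.2). If $\alpha_k^i<L$, then a line search ended with a successful test, and that test implies (4.3) with $c/2$ in place of $\kappa$. ∎

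Define the actual and the largest possible slack by

$$s_k=R_k-F(x^{k+1}),\qquad \hat s_k=\max_{i\in\mathcal A_\eta(x^k)}\{R_k-F(\hat x^{k+1,i})\}.$$

By (4.2), every term in this maximum is nonnegative, and

$$\frac c2\|d^k\|^2\le s_k\le\hat s_k,\qquad \frac c2\|\hat d^k\|^2\le\hat s_k. \tag{4.5}$$

### 4.2. Summability of the slacks

**Lemma 2.** *The sequence $\{R_k\}$ is nonincreasing, and $\sum_k\mathbf E[s_k]<\infty$. Moreover, $s_k\to0$ for every realization of Algorithms 1, 3, and 4, and also of Algorithm 2 if $F$ is uniformly continuous on $\mathcal L(x^0)$.*

*Proof.* Note that $R_0=F(x^0)$ and $R_k\ge F^*$. Put $\Delta=F(x^0)-F^*$.

*Algorithms 3 and 4.* Let $q=L\beta^2/c$ if $c>0$. If $c=0$, then $\beta=0$ and we let $q=0$. In both cases $q<1$, and (4.5) gives

$$R_{k+1}-F(x^{k+1})\le\frac{L\beta^2}2\|d^k\|^2\le qs_k.$$

Thus $R_k-R_{k+1}\ge(1-q)s_k\ge0$, and $\sum_ks_k\le\Delta/(1-q)$ for every realization.

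*Algorithms 1 and 2.* Since $s_k\ge0$, we have $R_{k+1}\le R_k$. Call iteration $j$ *good* if

$$F(x^{j+1})-F(x^j)\le(L/\kappa)\,s_j.$$

For $i\in\mathcal A(x^j)$, we apply (4.2), Proposition 1 with $c<L$, and (4.3) in turn to obtain

$$F(\hat x^{j+1,i})-F(x^j)\le\Phi_j(x^{j,i})-F(x^j)\le L\|x^{j,i}-x^j\|^2\le\frac L\kappa\big(R_j-F(\hat x^{j+1,i})\big).$$

So every iteration of Algorithm 1 is good. An iteration of Algorithm 2 is good whenever an active index is drawn, which has probability at least $1/I$ given the past.

Consequently, given $\xi_k$, the iterations $k+1,\dots,k+N$ are all good with probability at least $I^{-N}$. On this event, Proposition 2 with $a_j=F(x^j)$ and $h(t)=Lt/\kappa$ yields

$$s_k\le(1+L/\kappa)^N(R_k-R_{k+N+1}).$$

The right-hand side is always nonnegative, and $s_k$ is determined by $\xi_k$. Taking expectations and telescoping therefore gives

$$I^{-N}\sum_k\mathbf E[s_k]\le(1+L/\kappa)^N\sum_k\mathbf E[R_k-R_{k+N+1}]\le(1+L/\kappa)^N(N+1)\Delta.$$

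For Algorithm 1, this says that $\sum_ks_k<\infty$.

Finally, suppose that $F$ is uniformly continuous on $\mathcal L(x^0)$, and let $\omega\le\Delta$ be its modulus of continuity there. All iterates lie in this set because $F(x^j)\le R_j\le R_0$. By (4.5), the hypothesis of Proposition 2 holds for every $k$ and every realization with $h(t)=\omega(\sqrt{2t/c})$. Since $R_k-R_{k+N+1}\to0$, and $\phi$ is continuous at $0$ with $\phi(0)=0$, we get $s_k\le\phi^N(R_k-R_{k+N+1})\to0$. ∎

### 4.3. Proof of Theorem 1

(i) By Lemma 2, $F^*\le F(x^k)\le R_k\le F(x^0)$ and $R_k$ is nonincreasing. The claim on the line searches is part of Lemma 1.

(ii) If $s_k\to0$, then $F(x^{k+1})=R_k-s_k\to\zeta$, and $c\|d^k\|^2\to0$ by (4.5). Lemma 2 gives $s_k\to0$ in all the stated cases, since $\sum_k\mathbf E[s_k]<\infty$ implies $\sum_ks_k<\infty$ almost surely.

(iii) We have $\mathbf E\|d^k\|^2\le(2/c)\mathbf E[s_k]\to0$. The other two limits follow from (i), (ii), and bounded convergence.

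(iv) Given $\xi_{k-1}$, an index attaining $\hat s_k$ is drawn with probability at least $1/I$. As $s_k\ge0$, it follows that $\mathbf E[\hat s_k]\le I\,\mathbf E[s_k]$. Hence $\sum_k\hat s_k<\infty$ almost surely, and (4.5) gives $\|\hat d^k\|\to0$ almost surely.

(v) We have $\hat s_k\to0$ almost surely for Algorithms 2 and 4, and $\hat s_k=s_k\to0$ for Algorithms 1 and 3. Fix any realization with $\hat s_k\to0$. Then $F(x^k)\to\zeta$ as in (ii), and so $z^k-x^k\to0$ by (4.1).

Let $x^k\to x^\infty$ along a subsequence, along which all limits below are taken. Let $i\in\mathcal A(x^\infty)$. Then $e_i(x^k)\to0$, so $i\in\mathcal A_\eta(x^k)$ eventually, and (4.3) gives

$$\kappa\|x^{k,i}-x^k\|^2\le\hat s_k+e_i(x^k)\to0.$$

Thus $x^{k,i}\to x^\infty$. Since $\alpha_k^i$ is bounded, the subgradients of $f_n$ at $x^{k,i}$ given by (1.3) converge to $v^\infty=\nabla\psi_i(x^\infty)-\nabla f_s(x^\infty)$. Closedness of $f_n$ and the subgradient inequality yield

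$$f_n(x^\infty)\le\liminf f_n(x^{k,i})\le\limsup f_n(x^{k,i})\le f_n(u)-\langle v^\infty,u-x^\infty\rangle\qquad\forall u\in\Re^n. \tag{4.6}$$

Hence $x^\infty\in\operatorname{dom}(F)$ and $v^\infty\in\partial f_n(x^\infty)$. As $i\in\mathcal A(x^\infty)$ was arbitrary, (1.2) holds and $x^\infty$ is D-stationary.

Taking $u=x^\infty$ in (4.6) shows that $f_n(x^{k,i})\to f_n(x^\infty)$, so $\Phi_k(x^{k,i})\to F(x^\infty)$. By (4.2), $R_k-\hat s_k\le\Phi_k(x^{k,i})$, and therefore $\zeta\le F(x^\infty)$. The reverse inequality follows from $F(x^k)\to\zeta$ and the lower semicontinuity of $F$. ∎

## 5. Concluding remarks

We have derived the convergence theorems of [7] from two estimates shared by all four algorithms, (4.2) and (4.3), together with summability of the slacks. Under Assumption 1 alone, all accumulation points are D-stationary, almost surely for the randomized methods.

When $c>0$, Lemma 2 and (4.5) also give $\sum_k\mathbf E\|d^k\|^2<\infty$, although for the line-search methods our bound grows exponentially with the memory $N$. We have not settled whether Theorem 1(ii) holds for every realization of Algorithm 2 without uniform continuity.
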